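# A short proof of the existence of minimal solutions for locally convex cone-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Azizi Mayvan and Motallebi gave an existence theorem for minimal solutions of a cone-valued function on a symmetric complete set. It assumes a bounded initial value and, below that value, closed sublevel sets and a scalarization inequality. We prove the theorem with one estimate, which shows that every chain below the initial point is a Cauchy net. This is the classical method of Bishop–Phelps and Brøndsted, applied directly to the order of the cone. The domain cone need not be separated or have a countable base.

**Keywords** Locally convex cones · Minimal solutions · Scalarization functions · Ordering principles

**Mathematics Subject Classification** 46N10 · 58E30 · 49J27

## 1 Introduction

Locally convex cones, introduced by Keimel and Roth [7], carry topologies that are described by an order. Optimization problems with values in such cones were studied by Azizi Mayvan and Motallebi [1]. We take their principal existence result, [1, Theorem 3.2], as the main theorem of that paper, and give it a short proof under weaker hypotheses.

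The argument in [1] is the only one we know in print for this statement. It constructs a sequence of approximate minimizers for varying scalarization functions and proves that the sequence is Cauchy. It then obtains minimality of the limit from a second estimate and separation. The construction needs a correction (Example 3.1). Another route is Turinici's gauge ordering principle [10, Theorem 3], whose proof applies the Brézis–Browder principle [3] to each function and combines the results by a further recursion. The Cauchy estimate is still needed to apply it. Our proof keeps only the Cauchy estimate. It has no recursion, second estimate or separation step, and it uses neither continuity nor a triangle inequality for the scalarization functions.

The idea of treating a chain as a Cauchy net and applying Zorn's lemma goes back to Bishop and Phelps [2]. The closest earlier results are Brøndsted's theorem for uniform spaces [4] and its extension by Mizoguchi [8]; see also Pasicki [9]. We do not claim a new ordering principle or a simplification of that abstract argument. Our contribution is its direct use in locally convex cones, which shortens the proof of [1, Theorem 3.2] and removes two of its hypotheses. Section 2 fixes the notation. Section 3 contains the proof, a variant for countable bases that avoids Zorn's lemma, and the companion result [1, Theorem 3.3].

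An *ordered cone* has an addition, a multiplication by non-negative reals, and a preorder $\le$ compatible with both. An *abstract neighborhood system* in it is a downward directed set $\mathcal V$ of elements $v\ge0$, closed under sums and positive multiples. One requires that for each element $a$ and each $v\in\mathcal V$ there is $\rho>0$ with $0\le a+\rho v$. A *locally convex cone* $(\mathcal P,\mathcal V)$ is a subcone $\mathcal P$ of such a cone, and it need not contain $\mathcal V$. The sets
$$v(a)=\{b\in\mathcal P:b\le a+v\},\qquad (a)v=\{b\in\mathcal P:a\le b+v\},\qquad v(a)\cap(a)v$$
are the basic neighborhoods of $a$ in the *upper*, *lower* and *symmetric* topologies. In particular, a set closed in the lower topology is closed in the symmetric one.

The *global preorder* $a\preceq b$ means that $a\le b+v$ for all $v\in\mathcal V$. Equivalently, $a$ belongs to the lower closure of $\{b\}$. The cone is *separated* if $\preceq$ is antisymmetric. An element $a$ is *bounded* if for each $v\in\mathcal V$ there is $\lambda>0$ with $a\le\lambda v$. A set $\mathcal U\subseteq\mathcal V$ is a *base* if for each $v\in\mathcal V$ there are $u\in\mathcal U$ and $\lambda>0$ with $\lambda u\le v$.

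We call $a$ and $b$ *$v$-close* if $a\le b+v$ and $b\le a+v$. A net, indexed by a directed preordered set, is *symmetric Cauchy* if for each $v\in\mathcal V$ it has a tail whose terms are pairwise $v$-close. A set is *symmetric complete* if each such net in it converges to a point of the set in the symmetric topology.

## 2 Minimal solutions and scalarization functions

Throughout, $(\mathcal Q,\mathcal W)$ and $(\mathcal P,\mathcal V)$ are locally convex cones, $X\subseteq\mathcal Q$ and $f:X\to\mathcal P$. We say that $x$ is *below* $y$ if $f(x)\le f(y)$, and put
$$S(y)=\{x\in X:f(x)\le f(y)\}.$$
This set is written $S(f,\le,f(y))$ in [1]. Comparability, chains and lower bounds in $X$ always refer to the preorder "below". A point $\hat x$ is a *minimal solution* of $(X,f,\le)$ if $f(x)\le f(\hat x)$ implies $f(\hat x)\le f(x)$ for all $x\in X$. By transitivity, a point that is minimal within some $S(x_0)$ is a minimal solution.

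We use Zorn's lemma in the following form: a non-empty preordered set has a minimal element if each of its non-empty chains has a lower bound.

In either cone, the scalarization functions of [1] are
$$\varphi_{v,b}(a)=\inf\{t>0:a\le b+tv\},\qquad \xi_v=\varphi_{v,0},\qquad \varphi^s_v(a,b)=\max\{\varphi_{v,a}(b),\varphi_{v,b}(a)\},$$
where $\inf\emptyset=+\infty$.

**Remark 2.1** Two properties follow at once from the definitions.

(i) If $a\le b$, then $0\le\xi_v(a)\le\xi_v(b)$, because $b\le tv$ implies $a\le tv$. These values are finite when $b$ is bounded.

(ii) If $\varphi^s_v(a,b)<\lambda$, then $a$ and $b$ are $\lambda v$-close, because $tv\le\lambda v$ for $0<t<\lambda$.

## 3 Chains and existence of minimal solutions

**Theorem 3.1** *Let $X$ be symmetric complete, let $\mathcal U$ be a base for $\mathcal W$, and let $x_0\in X$ have a bounded value $f(x_0)$. Suppose that*

(a) *for each $u\in\mathcal U$ there is $v\in\mathcal V$ such that*
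$$\varphi^s_u(x,y)\le\xi_v(f(y))-\xi_v(f(x))$$
*whenever $x,y\in S(x_0)$ and $f(x)\le f(y)$;*

(b) *for each $x\in S(x_0)$, the set $S(x)$ is closed in $X$ in the symmetric topology.*

*Then $S(x_0)$ contains a minimal solution of $(X,f,\le)$.*

*Proof* By Zorn's lemma, it suffices to find a lower bound for each non-empty chain $C\subseteq S(x_0)$. Regard $C$ as a net indexed by itself, with lower points coming later.

Given $w\in\mathcal W$, take $u\in\mathcal U$ and $\lambda>0$ with $\lambda u\le w$, and put $g=\xi_v\circ f$ with $v$ from (a). By Remark 2.1 (i), $g$ is monotone, non-negative and finite on $S(x_0)$. Choose $c\in C$ with $g(c)<\inf_C g+\lambda$. Any $x,y\in C$ below $c$ are comparable, so
$$\varphi^s_u(x,y)\le|g(x)-g(y)|\le g(c)-\inf_C g<\lambda. \tag{1}$$
By Remark 2.1 (ii), they are $w$-close. Thus the net is symmetric Cauchy and has a limit $z\in X$. For each $x\in C$ the net is eventually in the closed set $S(x)$, so $z\in S(x)\subseteq S(x_0)$. Hence $z$ is a lower bound of $C$. □

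**Remark 3.1** Theorem 3.2 of [1] is the special case in which $\mathcal Q$ is separated, $\mathcal U$ is countable, and the sets in (b) are closed in the lower topology of $\mathcal Q$.

When $\mathcal Q$ is separated, the solution $\hat x$ also satisfies $S(\hat x)=\{\hat x\}$. Indeed, if $x\in S(\hat x)$, then minimality gives $\xi_v(f(x))=\xi_v(f(\hat x))$ for every $v$. By (a), $x$ and $\hat x$ are $w$-close for every $w$, so $x=\hat x$.

For a countable base, estimate (1) also gives a proof that uses only dependent choice. Thus the original theorem does not rely on Zorn's lemma. This variant follows the nested-set method of Granas and Horvath [6]; see Frigon [5] for gauge spaces.

**Proposition 3.1** *If $\mathcal U$ is countable, Theorem 3.1 holds with completeness assumed only for symmetric Cauchy sequences in $X$.*

*Proof* List the neighborhoods $\frac1m u$, for $u\in\mathcal U$ and integers $m\ge1$, as $w_1,w_2,\dots$. Every $w\in\mathcal W$ dominates some $w_k$. At step $k\ge1$, write $w_k=\lambda u$ and take $g$ for $u$ as above. Choose $x_k\in S(x_{k-1})$ with $g(x_k)<\inf_{S(x_{k-1})}g+\lambda$. Estimate (1), with $S(x_{k-1})$ and $x_k$ in place of $C$ and $c$, shows that comparable points of $S(x_k)$ are $w_k$-close.

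Hence $(x_k)$ is symmetric Cauchy. Let $\hat x\in X$ be a limit; by (b), it lies in every $S(x_k)$. If $y\in S(\hat x)$, then $y$ and $\hat x$ are $w_k$-close for all $k$. So $\hat x$ lies in the symmetric closure of $\{y\}$, and (b) gives $\hat x\in S(y)$. Thus $\hat x$ is minimal. □

The tolerance $\lambda$ here is tied to the neighborhood. In [1], the point $x_n\in S(x_{n-1})$ is instead required to satisfy
$$\xi_{v_n}(f(x_n))\le\inf_{S(x_{n-1})}\xi_{v_n}\circ f+2^{-n}, \tag{2}$$
where $v_n$ corresponds to the $n$-th base element $u_n$. The final estimate there uses (2) with a fixed $v_{n_0}$ in place of $v_n$. This step can fail even when $v_{n+1}\le v_n$ for all $n$.

**Example 3.1** Let $\mathcal Q=[0,+\infty]$ have its usual order, with $\mathcal W=(0,\infty)$ and base $u_n=2^n$, $n\ge1$. Let $\mathcal P$ be the cone of real sequences, ordered pointwise. Let $\mathcal V$ consist of the sequences in $(0,+\infty]$ with only finitely many finite terms, and let $v_n$ have its first $n$ terms equal to $1$ and the others equal to $+\infty$. Put
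$$X=[0,1],\qquad x_0=1,\qquad f(x)=(k+2^{-k}x)_{k\ge1}.$$
Then $S(x)=[0,x]$ is closed in the lower topology, and
$$\xi_{v_n}(f(x))=n+2^{-n}x,\qquad\varphi^s_{u_n}(x,y)=2^{-n}|x-y|.$$
All hypotheses of [1, Theorem 3.2] hold. The constant sequence $x_n=1$ satisfies (2), but the only minimal solution is $0$.

Finally, the chain argument gives [1, Theorem 3.3], again without a countable base.

**Corollary 3.1** *Let $X$ be symmetric complete, $\mathcal U$ a base for $\mathcal W$, and $\mathcal P$ separated. Let $f$ be continuous for the lower topologies, with $f(x_0)$ bounded, and put $S'(y)=\{x\in X:f(x)\preceq f(y)\}$. Suppose that for each $u\in\mathcal U$ there is $v\in\mathcal V$ for which the inequality in* (a) *holds whenever $x,y\in S'(x_0)$ and $f(x)\preceq f(y)$. Then $S'(x_0)$ contains a minimal solution of $(X,f,\le)$.*

*Proof* Each $S'(y)$ is the preimage of the lower closure of $\{f(y)\}$. It is therefore closed in $X$ in the lower topology, and hence in the symmetric one. Each $\xi_v$ is monotone for $\preceq$, since $a\preceq b$ and $b\le tv$ give $a\le(t+\varepsilon)v$ for all $\varepsilon>0$.

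The proof of Theorem 3.1 now applies with "below" defined by $f(x)\preceq f(y)$. It yields a point $\hat x\in S'(x_0)$ that is minimal for this preorder. If $f(x)\le f(\hat x)$, then $f(x)\preceq f(\hat x)$, and so $f(\hat x)\preceq f(x)$. Separation gives $f(x)=f(\hat x)$. □
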